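# A Telescoping Proof of the Inverse Lévy Measure Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wolpert and Ickstadt (1998) showed that their Inverse Lévy Measure (ILM) algorithm generates the nonnegative independent-increment random field with a prescribed finite drift and Lévy measure $\nu(u,s)\,du\,\Pi(ds)$, provided this measure integrates $1\wedge u$. We give a short, self-contained proof under the same hypotheses. When the exponential of the $M$-term sum is multiplied by one explicit factor, its expectation no longer depends on $M$. This identity, checked by one differentiation, yields both the almost sure convergence of the series and its distribution. No theory of Poisson random measures is used.

## 1 Introduction and Overview

Series built from the arrival times of a Poisson process are a standard way to sample the random measures of Bayesian nonparametrics (Ferguson and Klass, 1972; Bondesson, 1982; Rosiński, 1990, 2001). Campbell et al. (2019) and Yuan and Kawai (2021) give surveys. Theorem 2 of Wolpert and Ickstadt (1998) justifies such a series for inhomogeneous fields, with jump locations drawn from an arbitrary distribution.

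The known arguments are of two kinds. The first recognizes the jumps as the points of a Poisson random measure and then computes with that measure. The second, the recursive method of Banjevic et al. (2002), derives and solves a differential equation for the transform of the infinite series.

Our proof is closest to the second kind, but runs it in reverse. We check that an explicit function satisfies a one-step identity, and apply that identity to finite sums. There is then no equation to derive or solve, no boundary condition to establish for a random series, and no need to know beforehand that the series converges. The tools are Fubini's theorem, dominated convergence, the fundamental theorem of calculus, and the fact that a measure on $(0,\infty)$ with finite tails is determined by them.

Section 2 explains the idea and section 3 applies it to gamma variates. Section 4 states the theorem, section 5 compares the proof with earlier ones, and section 6 concludes. The complete proof is in the Appendix, which needs only the statement in section 4.

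## 2 Inverse Lévy Measure Series: One Jump at a Time

### 2.1 *The Series*

Let $T_1,T_2,\dots$ be independent unit-mean exponential variables, with partial sums $\tau_m$. For a measure $\nu$ on $(0,\infty)$ with $\int(1\wedge u)\,\nu(du)<\infty$, put $v(t)\equiv\inf\{u\ge0:\nu((u,\infty))\le t\}$. The simplest form of the ILM representation says that $V\equiv\sum_m v(\tau_m)$ has Laplace transform
$$E\,e^{-\theta V}=\exp\int_0^\infty(e^{-\theta u}-1)\,\nu(du),\qquad\theta>0.$$

### 2.2 *The Key Idea*

With $h(t)\equiv e^{-\theta v(t)}$, the sum of the first $M$ jumps has Laplace transform $E[h(\tau_1)\cdots h(\tau_M)]$. This is awkward to compute because the factors are dependent. We append one more factor $F(\tau_M)$ to stand in for the jumps not yet drawn, where
$$F(t)\equiv\exp\int_t^\infty[h(r)-1]\,dr .$$
The derivative of $e^{-t}F(t)$ is $-e^{-t}h(t)F(t)$ almost everywhere, and integrating it gives
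$$E[h(t+T_1)F(t+T_1)]=F(t).$$
So averaging over the last waiting time turns $h(\tau_M)F(\tau_M)$ into $F(\tau_{M-1})$, and the product collapses from the right:
$$E[h(\tau_1)\cdots h(\tau_M)F(\tau_M)]=F(0).$$
The appended factor tends to one as $M\to\infty$, which leaves $E\,e^{-\theta V}=F(0)$.

## 3 Example: Gamma Variates

Take $\nu(du)=\alpha u^{-1}e^{-u/\beta}du$ with $\alpha,\beta>0$. Then $v(t)=\beta E_1^{-1}(t/\alpha)$, where $E_1(x)\equiv\int_x^\infty u^{-1}e^{-u}du$. The substitution $r=\alpha E_1(u/\beta)$ and Frullani's integral give
$$F(t)=\exp\Big\{-\alpha\int_0^{v(t)}(1-e^{-\theta u})\,e^{-u/\beta}\,\frac{du}{u}\Big\},\qquad F(0)=(1+\beta\theta)^{-\alpha}.$$
Hence $V$ has the gamma distribution with shape $\alpha$ and scale $\beta$.

## 4 Inhomogeneous Lévy Random Fields

For a random field each jump also has a location, and the only change in the argument is that $h$ is averaged over it. The following is Theorem 2 of Wolpert and Ickstadt (1998). As in their algorithm, the Poisson arrival times are sums of exponential variables drawn independently of the locations.

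**Theorem 1** *Let $\Pi$ be a probability measure and $\eta$ a finite measure on a measurable space $\mathcal S$. Let $\nu(u,s)\ge0$ be measurable on $\mathbb R_+\times\mathcal S$, and suppose that $\nu(du\,ds)\equiv\nu(u,s)\,du\,\Pi(ds)$ satisfies*
$$\iint_{\mathbb R_+\times\mathcal S}(1\wedge u)\,\nu(du\,ds)<\infty. \tag{1}$$
*Let $\sigma_1,T_1,\sigma_2,T_2,\dots$ be independent, each $\sigma_m$ with distribution $\Pi$ and each $T_m$ exponential with mean one. Put*
$$\tau_m\equiv T_1+\dots+T_m,\qquad \tau(u,s)\equiv\int_u^\infty\nu(x,s)\,dx,\qquad v_m\equiv\inf\{u\ge0:\tau(u,\sigma_m)\le\tau_m\}.$$
*Then $\sum_m v_m<\infty$ almost surely. For every bounded measurable $\phi:\mathcal S\to\mathbb R$, the variable $X[\phi]\equiv\eta[\phi]+\sum_m v_m\phi(\sigma_m)$, where $\eta[\phi]\equiv\int\phi\,d\eta$, satisfies*
$$E\,e^{iX[\phi]}=\exp\Big\{i\eta[\phi]+\iint_{\mathbb R_+\times\mathcal S}\big[e^{iu\phi(s)}-1\big]\,\nu(du\,ds)\Big\}. \tag{2}$$

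The measure $\Pi$ may have atoms, $\nu$ may have finite or infinite mass, and $\tau(\cdot,s)$ need not be strictly decreasing. None of these cases needs separate treatment. Since $X$ is linear in $\phi$, formula (2) determines all joint distributions of the field.

## 5 Comparisons with Other Proofs

The proof in the Appendix has three steps. Step 1 is the usual quantile change of variables, which every approach below needs in some form. Step 3 deduces convergence from a Laplace transform near zero, a device taken from the proof of Campbell's theorem in Kingman (1993, §3.2). The simplification lies in Step 2.

### 5.1 *Method of Wolpert and Ickstadt*

The original proof rounds the jumps to a grid and takes $\phi$ and $\nu(u,\cdot)$ to be step functions. It uses, without proof, the fact that the numbers of jumps in the resulting cells are independent Poisson variables. Two limits then remove the approximations. The second limit varies $\nu$, and so changes the jumps $v_m$ themselves. Step 2 works with the given $\phi$ and $\nu$, and needs neither the cell counts nor these limits.

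### 5.2 *Method of Marked Point Processes*

The now standard argument (Rosiński, 2001) applies the marking theorem to make $\{(\tau_m,\sigma_m)\}$ a Poisson random measure, changes variables, and applies Campbell's exponential formula (Kingman, 1993). It is brief when those two theorems are quoted, but they contain all the probability in Theorem 1. Written out economically, it has five parts besides the change of variables:

- Show that the number of arrivals in $[0,t]$ is Poisson.
- Show that, given this number, the arrivals are uniform order statistics.
- Permute the pairs $(\tau_m,\sigma_m)$ to make them independent.
- Sum the resulting exponential series.
- Prove convergence and let $t\to\infty$.

Our proof replaces the first four by one derivative and one use of independence. It never counts points, and the Poisson distribution does not appear in it.

### 5.3 *Method of Banjevic, Ishwaran and Zarepour*

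The closest earlier work is the recursive method of Banjevic et al. (2002), whose strategy Campbell et al. (2019) use for Bondesson's series. Carried out for Theorem 1, it has four parts besides the change of variables:

- Prove that the series converges when every $\tau_m$ is shifted to $t+\tau_m$, so that its transform $G(t)$ is defined.
- Condition on the first arrival to obtain an integral equation for $G$.
- Deduce that $G$ is absolutely continuous with $G'=(1-h)G$ almost everywhere, and solve this equation.
- Fix the constant of integration by proving that the shifted series tends to zero as $t\to\infty$.

The integral equation is our identity (5), and the idea of using it belongs to that method. We verify it for a known function and iterate it finitely often. This keeps one conditioning and one differentiation. It removes the shifted series, the advance proof of their convergence, the uniqueness question and the boundary argument. Convergence instead follows from the same identity that gives the distribution.

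### 5.4 *Martingale Methods*

Identity (6) below is not new as a fact about Poisson processes. Up to a constant, $Z_mF(\tau_m)$ is the classical exponential martingale of a marked Poisson process (Brémaud, 1981), read at the arrival times. Privault (2015) and Last and Molchanov (2026) give identities of this type for stopping sets, starting from a Poisson process. Rosiński (1990) likewise corrects the $M$-term sum by a function of $\tau_M$, additively, in order to center it. Our point is that (6) can be checked directly from the exponential density, before any Poisson structure is known, and that it suffices for the theorem. No martingale theorem is needed.

## 6 Conclusions

The ILM theorem follows at full strength from a change of variables and a telescoping expectation. The theorem and the individual devices are known. The contribution is an arrangement that dispenses with discretization, Poisson random measures, order statistics and the solution of an equation for an unknown transform. Like the algorithm, the proof handles one waiting time and one location at a time.

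## Appendix: Proof of Theorem 1

**Step 1: Change of variables.** By (1), $\int_0^\infty(1\wedge u)\,\nu(u,s)\,du<\infty$ outside a $\Pi$-null set of $s$. Set $\nu(\cdot,s)\equiv0$ on that set. This changes neither the measure $\nu$ nor, almost surely, any $v_m$. Now $\tau(\cdot,s)$ is nonincreasing, right-continuous, finite on $(0,\infty)$, and tends to zero at infinity. So for $t>0$ the number $v(t,s)\equiv\inf\{u\ge0:\tau(u,s)\le t\}$ is finite, $v_m=v(\tau_m,\sigma_m)$, and
$$v(t,s)>u\iff t<\tau(u,s)\qquad(u\ge0).$$
Hence $v$ is jointly measurable, and $\{t>0:v(t,s)>u\}$ has length $\tau(u,s)$. The image of Lebesgue measure under $v(\cdot,s)$ therefore agrees on $(0,\infty)$ with $\nu(u,s)\,du$, since the two have the same finite tails. Integrating over $s$ gives
$$\int_0^\infty\!\!\int_{\mathcal S}k(v(t,s),s)\,\Pi(ds)\,dt=\iint k(u,s)\,\nu(du\,ds) \tag{3}$$
for every measurable $k$ with $k(0,\cdot)=0$ that is nonnegative or $\nu$-integrable.

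**Step 2: Telescoping.** Let $f:\mathcal S\to\mathbb C$ be bounded and measurable with $\operatorname{Re}f\le0$. Define
$$Z_m\equiv\exp\sum_{j\le m}v_jf(\sigma_j),\qquad h(t)\equiv\int_{\mathcal S}e^{v(t,s)f(s)}\,\Pi(ds),\qquad F(t)\equiv\exp\int_t^\infty[h(r)-1]\,dr,$$
with $Z_0\equiv1$ and $\tau_0\equiv0$. Note that $|Z_m|\le1$ and $|h|\le1$. Since $|e^{uf(s)}-1|\le\min(2,u|f(s)|)$, (1) and (3) show that $h-1$ is integrable on $(0,\infty)$ and that
$$F(0)=\exp\iint\big[e^{uf(s)}-1\big]\,\nu(du\,ds). \tag{4}$$
In particular $F$ is bounded and absolutely continuous on $[0,\infty)$, and $F(t)\to1$ as $t\to\infty$.

The derivative of $e^{-t}F(t)$ is $-e^{-t}h(t)F(t)$ almost everywhere. Integrating over $(t,\infty)$ and multiplying by $e^t$ gives
$$F(t)=\int_0^\infty h(t+x)\,F(t+x)\,e^{-x}\,dx\qquad(t\ge0). \tag{5}$$
The pair $(T_m,\sigma_m)$ has law $e^{-x}dx\,\Pi(ds)$ and is independent of $(Z_{m-1},\tau_{m-1})$. Integrating it out and using (5),
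$$E[Z_mF(\tau_m)]=E\Big[Z_{m-1}\int_0^\infty h(\tau_{m-1}+x)\,F(\tau_{m-1}+x)\,e^{-x}\,dx\Big]=E[Z_{m-1}F(\tau_{m-1})].$$
Thus, for every $M$,
$$E[Z_MF(\tau_M)]=F(0). \tag{6}$$
Since $\tau_M\to\infty$ almost surely, bounded convergence gives
$$|E Z_M-F(0)|\le E\,|1-F(\tau_M)|\longrightarrow0. \tag{7}$$

**Step 3: Two choices of $f$.** Put $V\equiv\sum_m v_m\in[0,\infty]$ and take $f\equiv-\theta$ with $0<\theta\le1$. Then $Z_M\to e^{-\theta V}$, where $e^{-\infty}\equiv0$, so (7) and (4) give
$$\Pr[V<\infty]\ \ge\ E\,e^{-\theta V}=\exp\iint\big[e^{-\theta u}-1\big]\,\nu(du\,ds).$$
The integrand is dominated by $1\wedge u$, so the right side tends to one as $\theta\downarrow0$. Hence $V<\infty$ almost surely, and the series defining $X[\phi]$ converges absolutely.

Now take $f\equiv i\phi$. Then $Z_M\to e^{i(X[\phi]-\eta[\phi])}$ almost surely and boundedly, so (7) and (4) give (2). $\square$
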